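\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Loss}{{\rm Loss}}

\begin{document}

\begin{center}
{\bf LEARNING P-VALUE WEIGHTS FOR OPTIMAL FALSE DISCOVERY RATE CONTROL IN A HETEROGENEOUS SETTING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan (2023) showed that when $n$ hypotheses are tested on unequal sample sizes, a sparse mixture is detected optimally by scanning over a threshold on the sample size. We consider the task that follows detection, that of identifying the false nulls at a given false discovery rate (FDR). The power of each test is assumed only to be concave in the significance level and non-decreasing in the sample size. Scanning over thresholds then inflates the FDR, and a threshold can miss almost all the discoveries of an oracle that knows every power function. We construct a weighted Benjamini--Hochberg procedure with finite-sample FDR control, and determine the cost of matching the oracle. There is a phase transition when the number $s$ of oracle discoveries is of the order of a sum of reciprocal ranks of the sample sizes. Above it our procedure matches the oracle. Below it no procedure does better, in the worst case, than one that ignores the data. The minimax loss is of order $(s^{-1}\log n)^{1/3}$ when there are no ties, and $(s^{-1}\log^h n)^{1/(h+2)}$ for $h$ covariates on a grid, uniformly in the FDR level. For an arbitrary partial order on the hypotheses, the oracle can be matched if and only if $s$ dominates the metric entropy of the monotone vectors.
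\end{abstract}

\section{Introduction}

The hypotheses of a large study seldom have equal power. In the comparison of two frequency tables, see Donoho and Kipnis (2022), the power of a cell depends on its total count. Chan (2023) showed that the higher criticism test statistic is suboptimal in such settings, and that it becomes optimal when maximized over a threshold on the sample size. The same device turns the Bonferroni test into a rank-adjustment test, at a cost of $\sum_i r_i^{-1} \leq 1+\log n$ in the significance level, where $r_i$ is the rank of the $i$th sample size. These results concern the global null, in an exponential family with a single effect size.

A practitioner also wants to know which nulls are false. Here too thresholding is the usual remedy. The procedure of Benjamini and Hochberg (1995), or BH, is applied after low counts are filtered out, see Bourgon, Gentleman and Huber (2010). A smoothed version of the filter that maximizes the number of rejections is the default in the DESeq2 package of Love, Huber and Anders (2014). We ask whether a procedure that knows only the ranks $r_i$ can control the false discovery rate (FDR) and yet discover as much as an oracle that knows the distribution of every p-value.

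The answer depends on the number $s$ of discoveries that the oracle makes. Let $\epsilon$ be the fraction of false nulls. We show that the oracle can be matched if and only if $s$ is large compared to $\sum_i (r_i+\epsilon^{-1})^{-1}$. So essentially the same sum that is the cost of rank adjustment counts the discoveries needed to learn how to use the sample sizes. We also obtain matching upper and lower bounds on the rate, without parametric or large deviation assumptions. Finally we replace the ranks by an arbitrary partial order, which covers several covariates, groups and hierarchies, and give a necessary and sufficient condition for the oracle to be matched.

Weighted BH procedures were studied in Genovese, Roeder and Wasserman (2006), and the oracle is that of Sun and Cai (2007) and Roquain and van de Wiel (2009). Durand (2019) proved asymptotic optimality of data-driven weights for a fixed number of groups. Cao, Chen and Zhang (2022) gave asymptotic results for ordered null probabilities with a common alternative. Lei and Fithian (2018) and Li and Barber (2019) gave finite-sample FDR bounds for procedures that use covariates. Closest to our procedure is the cross-weighting of Ignatiadis, Klaus, Zaugg and Huber (2016) and Ignatiadis and Huber (2021), in which the weights of each fold are learned from the other folds. Its finite-sample FDR control requires censoring of the small p-values, or a logarithmic correction. We need neither, because of a random trimming step. A different random pruning appears in Fithian and Lei (2022). To our knowledge the minimax cost of learning the weights was not known for any of the orders considered here. Our geometric blocks, and the form of our rates, go back to the work on monotone densities of Birg\'{e} (1987) and Biau and Devroye (2003).

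The results assume independent p-values, and the constants are not optimized. For an arbitrary partial order we determine when the oracle can be matched, but not the rate.

\subsection{Layout}

In Section 2 we examine thresholding of BH, and define the oracle and the loss. In Section 3 we describe our procedure. In Section 4 we give the phase transition and the rates for heterogeneous sample sizes. In Section 5 we extend to partial orders. The proofs are in the supplement that follows.

\subsection{Notations}

We write $\|u\|=\sum_i |u_i|$ and $\|u\|_2^2=\sum_i u_i^2$ for a vector $u$, and $x_+=\max(x,0)$. The size of a set $A$ is $\#A$. We write $a \asymp b$ when $a/b$ lies between two positive constants. A procedure, possibly randomized, makes $R$ rejections of which $V$ are true nulls. Its FDR is $E(V/R)$, with $0/0=0$.

The sample sizes are treated as fixed, and numbered so that $K_1 \geq \cdots \geq K_n$. Let $n_k=\#\{i: K_i \geq k\}$ and $n_k^*=\#\{i: K_i=k\}$. The numbers $r_i=n_{K_i}$ are called the ranks. Note that $r_i \geq i$.

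\section{Thresholding the BH procedure}

Let $0<\alpha \leq \frac14$. Given weights $w_i \geq 0$ that sum to 1 over a set $I$, the weighted BH procedure on $I$ rejects the $R$ hypotheses with $p_i \leq \alpha R w_i$, where
$$R=\max \{ r \geq 0: \#\{i \in I: p_i \leq \alpha r w_i\} \geq r \}.$$
Equal weights give BH. Our results on FDR control use only the following condition.

\smallskip \noindent
(I) Each null p-value satisfies $P(p_i \leq t) \leq t$ for all $t \geq 0$, and is independent of the vector of the other p-values.

\smallskip
The threshold BH procedure applies BH to $\{i: K_i \geq k\}$, with $k \leq k_0$ chosen to maximize the number of rejections. Here $k_0 \leq K_1$ is fixed. Ignatiadis et al.\ (2016) found in simulations that it does not control the FDR.

\begin{thm} \label{thm1}
Let $\Lambda_0=\sum_i 1/\max(r_i,n_{k_0})$. Under {\rm (I)} the FDR of the threshold BH procedure is at most $\alpha \Lambda_0$. When all hypotheses are null with uniform p-values, it is at least $1-e^{-\alpha \Lambda_0}$.
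\end{thm}

For example if there are no ties and up to $95\%$ of the hypotheses may be removed, then $\Lambda_0$ is close to $1+\log 20$. At $\alpha=0.1$ the worst-case FDR is between about $0.33$ and $0.40$.

\subsection{The oracle and the loss}

Let $0<\epsilon<1$. In an {\it ordered model} the hypotheses are independent, and each is false with probability $\epsilon$. The p-value $p_i$ is uniform if the $i$th null is true, and has distribution function $G_i$ otherwise. We assume:

\smallskip \noindent
(A1) $G_i$ is concave on $[0,1]$, with an atom at 0 allowed.

\smallskip \noindent
(A2) $G_i \geq G_j$ whenever $K_i \geq K_j$.

\medskip
{\sc Example} 1. Consider one-sided p-values, randomized if necessary, computed from $K_i$ observations of a one-parameter exponential family. Let the parameter be 0 under the null. Under the alternative let it be drawn from any fixed distribution on $(0,\infty)$. Then $G_i(t)$ is the power of the most powerful level $t$ test, so (A1) and (A2) hold.

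\medskip
Let $F_i(t)=(1-\epsilon)t+\epsilon G_i(t)$, with $F_i(t)=1$ for $t>1$. For a vector $t$ of thresholds let $F(t)=\sum_i F_i(t_i)$. The number of oracle discoveries is
\begin{equation} \label{oracle}
S(\alpha)=\max \{ F(t): t \in [0,1]^n, \ \|t\| \leq \alpha F(t) \}.
\end{equation}
No procedure with $EV \leq (1-\epsilon)\alpha ER$ has $ER>S(\alpha)$, even if it knows the model. Indeed let $t_i$ be its probability of rejecting the $i$th null when that null is true. Then $EV=(1-\epsilon)\|t\|$, and $ER \leq F(t)$ by concavity.

We call a procedure {\it valid} if its FDR is at most $(1-\epsilon)\alpha$, which is the FDR of BH, in every ordered model with the given $\epsilon$ and sample sizes. Its {\it loss} at $s \geq 1$ is the infimum of the $\delta \in (0,1]$ such that
\begin{equation} \label{loss}
E \min(R/S,1) \geq 1-\delta \mbox{ in every ordered model with } S:=S((1-\delta)\alpha) \geq s.
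\end{equation}
Let $\Loss(s)$ be the infimum of the loss over all valid procedures, including those that know $\epsilon$ and $s$. It is non-increasing in $s$.

\medskip
{\sc Remarks}. The truncation in (\ref{loss}) removes the reward for occasionally rejecting everything. The valid procedure that ignores the data, and rejects everything with probability $\alpha$, has $E\min(R/S,1)=\alpha$. A small loss also guarantees true discoveries, since $R-V \geq \min(R,S)-SV/R$ gives $E(R-V) \geq (1-\delta-\alpha)S$.

\medskip
{\sc Example} 2. Even the best threshold can be far from the oracle. Consider no ties and an integer $m<n$. Let $F_i$ rise from 0 with slope $2/\alpha$ until it reaches $\epsilon \min(1,m/i)$, and let it be linear thereafter. Then $S(\alpha/2) \geq \epsilon m \log(n/m)$. Suppose that $t_i=\tau {\bf 1}_{\{i \leq j\}}$ is feasible in (\ref{oracle}), and let $y=F(t)/(\epsilon m)$. Summing $F_i(\tau) \leq \tau+\min(2\tau/\alpha,\epsilon m/i)$ over $i \leq j$ gives $(1-\alpha)y \leq 1+(\log 2y)_+$. Hence $F(t) \leq 5\epsilon m$.

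\section{The trimmed cross-weighted BH procedure}

A {\it template} is a partition of the hypotheses into $d$ blocks, with a probability vector $w^b$ on the $b$th block. Its threshold vectors are $t=\sum_{b=1}^d a_b w^b$, with $a_b \geq 0$. It is {\it uniform} if each $w^b$ is constant on its block. We fix a finite list of templates, and give each a penalty $\kappa \geq 2d$ such that
\begin{equation} \label{kraft}
\sum 2^d e^{-\kappa} \leq 1,
\end{equation}
the sum being over the list. Let $\Delta_\kappa(j)=2\sqrt{j(\kappa+2\log j)}$ for $j \geq 1$, and $\Delta_\kappa(0)=0$. The trimmed cross-weighted (TCW) procedure has four steps.

\begin{enumerate}
\item Assign the hypotheses to folds $I_1$ and $I_2$ by independent fair coins. For $l=1,2$ and a threshold vector $t$ of a template with penalty $\kappa$, let
$$N_l(t)=\#\{i \in I_l: p_i \leq t_i\}, \quad A_l(t)=\sum_{i \in I_l} t_i, \quad L_l(t)=N_l(t)-\Delta_\kappa(2N_l(t)).$$

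\item Over all templates, maximize $L_2(t)$ subject to $A_1(t) \leq \alpha L_2(t)$, without looking at the p-values of $I_1$. Apply weighted BH on $I_1$ with weights $t_i/A_1(t)$. Use equal weights if no $t$ is feasible, or if $A_1(t)=0$.

\item Repeat Step 2 with the folds exchanged.

\item Replace the larger of the two rejection sets by a uniformly random subset of it, of the same size as the smaller set. Reject the union of the two sets.
\end{enumerate}

Step 4 makes the conditional mean of $V/R$ at most the plain average of the false discovery proportions of the two folds. This is what gives exact FDR control. The penalty affects only the choice of weights, and both folds are tested at the full level $\alpha$. Let $N(t)=N_1(t)+N_2(t)$.

\begin{thm} \label{thm2}
{\rm (a)} Under {\rm (I)} the FDR of the TCW procedure is at most $\alpha$. In ordered models the procedure is valid.

\smallskip \noindent
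{\rm (b)} Fix arbitrary p-values and $y \geq 2$. With probability at least $1-8/y$ over the coins, the following holds. If a threshold vector $t$ of a template with penalty $\kappa$ satisfies
\begin{equation} \label{path}
N(t)-5\Delta_\kappa(N(t)) \geq y \quad \mbox{and} \quad \max(A_1(t),A_2(t)) \leq \alpha y/2,
\end{equation}
then $R \geq y$.
\end{thm}

\section{Phase transition for heterogeneous sample sizes}

For each power of two $q$ with $1 \leq q \leq 2n$, cut the hypotheses into blocks $(c_{b-1},c_b]$. Here $c_0=0$, and $c_b$ is the smallest rank exceeding $(1+q^{-1})c_{b-1}$, or $n$ if there is none. Merging any number of initial blocks gives a uniform template. If it has $d$ blocks we give it the penalty $\kappa=2d+\log q$, so that (\ref{kraft}) holds.

In this section the TCW procedure uses these templates. It then depends only on $\alpha$, the p-values and the ranks. Step 2 takes polynomial time, since dynamic programming over the blocks finds the smallest $A_1(t)$ for each value of $N_2(t)$.

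The sample sizes enter the loss through
$$D(\delta,m)=\sum_k \min \Big( 1,\frac{n_k^*}{\delta n_k+m} \Big).$$

\begin{thm} \label{thm3}
Let $0<\delta \leq 1$ and $s \geq 1$.

\smallskip \noindent
{\rm (a)} If $D(\delta,\epsilon^{-1})+1+\log s \leq s\delta^2$, then the TCW procedure has loss at most $300\delta$ at $s$.

\smallskip \noindent
{\rm (b)} If $D(\delta,\epsilon^{-1}\delta^{-2}) \geq 1000(1+s\delta^2)$, then $\Loss(s) \geq \delta/200$.
\end{thm}

Neither bound involves $\alpha$. So they apply even when $\alpha$ is of order $s^{-1}$, and only a bounded number of false discoveries is expected. In the next theorem $\alpha$ is fixed, while $\epsilon$, $s$ and the sample sizes vary arbitrarily with $n$.

\begin{thm} \label{thm4}
Let $\Lambda=\sum_i (r_i+\epsilon^{-1})^{-1}$, and assume that $\Lambda \rightarrow \infty$.

\smallskip \noindent
{\rm (a)} $\Loss(s) \rightarrow 0$ if and only if $s/\Lambda \rightarrow \infty$. In that case the loss of the TCW procedure tends to $0$.

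\smallskip \noindent
{\rm (b)} Let $s/\Lambda \rightarrow 0$ and fix $0<\alpha' \leq \alpha$. For any sequence of valid procedures there are ordered models with $S(\alpha') \geq s$ along which
$$\limsup E\min(R/S(\alpha'),1) \leq \alpha.$$
\end{thm}

{\sc Example} 3. Fix $0<\gamma<1$, and consider $\log n \leq s \leq \epsilon n^{1-\gamma}$ with $n$ large.

\smallskip \noindent
(a) If there are no ties then $D(\delta,\epsilon^{-1}) \leq \delta^{-1}(1+\log n)$ and $D(\delta,\epsilon^{-1}\delta^{-2}) \geq \delta^{-1}\log(\epsilon n\delta^3/2)$. By Theorem \ref{thm3},
$$\Loss(s) \asymp (s^{-1}\log n)^{1/3}.$$
The upper bound holds for all sample sizes.

\smallskip \noindent
(b) Let the sample sizes be drawn from $\max(1,{\rm Poisson}(a_0\log n))$, as in Chan (2023). With probability tending to 1 there are $O(\log n)$ distinct sample sizes. Moreover, for some $c>0$, at least $c\log n$ of them satisfy $n_k^* \geq cn_k$ and $n_k^* \geq n^{1-\gamma/2}$. By Theorem \ref{thm3},
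$$\Loss(s) \asymp (s^{-1}\log n)^{1/2}.$$
The same TCW procedure attains both rates.

\medskip
{\sc Example} 4. Consider the sparse mixture of Chan (2023), with $\theta>0$, $\epsilon=n^{-\beta}$ and one-sided p-values. Let $\beta<b_R(\theta)$, the region in which the rank-adjustment test is asymptotically powerful. In the notation of Section 5.1 of that paper, reject when $K_i=\lceil a_\theta^*\log n\rceil$ and the sample mean is at least $\mu(\theta^*)$. By Cram\'{e}r's Theorem the expected numbers of false and true discoveries are $n^{o(1)}$ and $n^{b_R(\theta)-\beta+o(1)}$. So $S(\alpha/2)$ grows like a power of $n$. By Theorem \ref{thm3}(a) the TCW procedure matches the oracle throughout this region, with a polynomially small loss. It does so without knowing $\beta$, $\theta$ or either rate function.

\section{Phase transitions for partially ordered hypotheses}

Power often depends on several covariates, for example the sample sizes of two groups. Let $\succeq$ be any reflexive and transitive relation on the hypotheses. Define ordered models and the loss as before, with (A2) replaced by $G_i \geq G_j$ whenever $i \succeq j$. Call a vector $u$ {\it monotone} if $u_i \geq u_j$ whenever $i \succeq j$. Let
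$${\cal U}=\{u \mbox{ monotone}: \ 0 \leq u_i \leq \epsilon/s, \ \|u\| \leq 1\}.$$
Let $H(\rho)$ be the logarithm of the largest number of points of ${\cal U}$ at mutual distances $\|u-u'\| \geq \rho$.

\begin{thm} \label{thm5}
Consider any sequence of such relations, with $s \rightarrow \infty$ and $s \leq \epsilon n/16$. Then $\Loss(s) \rightarrow 0$ if and only if $H(\rho)/s \rightarrow 0$ for every fixed $\rho>0$. In that case there are TCW procedures with loss tending to $0$.
\end{thm}

The optimal thresholds are in general not monotone, since a very powerful test needs only a small threshold. Nevertheless only monotone vectors appear in the criterion. The reason is that the Legendre transform $\max_t[F_i(t)-\lambda t]$ is monotone in $i$ for each $\lambda$, and the optimal threshold is minus its derivative in $\lambda$. So nearly optimal thresholds can be built from differences of monotone vectors.

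\medskip
{\sc Example} 5. Consider $g \geq 8$ groups of equal size, with ties within groups and no order between them. A volume bound gives $H(\rho) \leq g\log(1+2/\rho)$, and the Varshamov--Gilbert bound gives $H(\frac18) \geq \frac g8\log 2$. The oracle can be matched if and only if $s/g \rightarrow \infty$.

\medskip
For covariates on a grid we also have the rate.

\begin{thm} \label{thm6}
Index the hypotheses by $\{1,\ldots,n^{1/h}\}^h$, with $i \succeq j$ when no coordinate of $i$ exceeds that of $j$. Fix $h \geq 1$ and $0<\gamma<1$. For $n$ large and $\log^h n \leq s \leq \epsilon n^{1-\gamma}$,
$$\Loss(s) \asymp (s^{-1}\log^h n)^{1/(h+2)},$$
with constants depending only on $h$ and $\gamma$. The rate is attained by a TCW procedure that does not depend on $\epsilon$ or $s$.
\end{thm}

\clearpage
\appendix

\begin{center}
{\bf SUPPLEMENT}
\end{center}

\section{Preliminaries}

We prove here Theorems \ref{thm1}--\ref{thm6}. Besides the inequalities of Chernoff, McDiarmid and Ville, we use three known results. The first is in Lemma 3.2 of Blanchard and Roquain (2008). For the other two see Chapter 2 of Tsybakov (2009).

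\begin{lem} \label{lem1}
{\rm (a)} If $P(p \leq t) \leq t$ for all $t \geq 0$ and $\phi \geq 0$ is non-increasing, then $E[{\bf 1}_{\{p \leq c\phi(p)\}}/\phi(p)] \leq c$ for all $c \geq 0$.

\smallskip \noindent
{\rm (b) (Fano)} Choose one of $M \geq 2$ distributions uniformly and observe a draw from it. If all pairwise Kullback--Leibler divergences are at most $k$, then any guess of the choice errs with probability at least $1-(k+\log 2)/\log M$.

\smallskip \noindent
{\rm (c) (Varshamov--Gilbert)} For $g \geq 8$ there are at least $2^{g/8}$ points of $\{0,1\}^g$ at mutual Hamming distances at least $g/8$.
\end{lem}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $m_i=\max(r_i,n_{k_0})$. The number of rejections $R$ is a maximum of BH counts, so it is non-increasing in each p-value. A rejected hypothesis satisfies $p_i \leq \alpha R/m_i$. By Lemma \ref{lem1}(a), applied given the other p-values, a true null contributes at most $\alpha/m_i$ to the FDR.

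If $p_i \leq \alpha/m_i$, then BH makes a rejection at the threshold $k=\min(K_i,k_0)$. So under the global null the FDR is at least $1-\prod_i(1-\alpha/m_i) \geq 1-e^{-\alpha\Lambda_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Let $R_l$ and $V_l$ count the rejections and false rejections in $I_l$ before trimming. Given the coins and the p-values of $I_2$, the weights $w_i$ on $I_1$ are fixed. By Lemma \ref{lem1}(a), the conditional mean of $V_1/R_1$ is at most $\alpha$ times the total weight of the true nulls in $I_1$. Hence $E(V_1/R_1) \leq \alpha$. In an ordered model $w_i$ is independent of whether the $i$th null is true, so $E(V_1/R_1) \leq (1-\epsilon)\alpha$. The same bounds hold for $I_2$.

Let $r=\min(R_1,R_2)$. If $r=0$ then nothing is rejected. Otherwise $R=2r$, and the mean of $V$ over Step 4 is $rV_1/R_1+rV_2/R_2$. Therefore $E(V/R) \leq \frac12 E(V_1/R_1)+\frac12 E(V_2/R_2)$.
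\end{proof}

Let $\sigma_i=1$ for $i \in I_1$ and $\sigma_i=-1$ for $i \in I_2$.

\begin{lem} \label{lem2}
Fix the p-values and $y \geq 2$. With probability at least $1-8/y$,
$$|N_1(t)-N_2(t)| \leq \Delta_\kappa(N(t))$$
for all templates and all their threshold vectors with $N(t) \geq y/2$.
\end{lem}

\begin{proof}
Fix a template and an integer $j \geq y/2$. Let $x=\kappa+2\log j$ and $\eta=\sqrt{x/j}$. Sort the $b$th block by $p_i/w^b_i$, with $0/0=0$. The hypotheses of the block with $p_i \leq t_i$ then form an initial segment. Let $T_k$ be the sum of the first $k$ signs $\sigma_i$ in this order, and let $M_b=\max_{k \geq 0}(T_k-\eta k)$.

Since $\cosh 2\eta \leq e^{2\eta^2}$, the sequence $e^{2\eta(T_k-\eta k)}$ is a supermartingale. By Ville's inequality $P(M_b \geq z) \leq e^{-2\eta z}$, so $Ee^{\eta M_b} \leq 2$. By independence,
$$P \Big( \sum_b M_b \geq x/\eta \Big) \leq 2^d e^{-\kappa}j^{-2}.$$
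Outside this event, every $t$ with $N(t)=j$ satisfies $N_1(t)-N_2(t) \leq \eta j+x/\eta=\Delta_\kappa(j)$. Sum over both signs, over the templates using (\ref{kraft}), and over $j$ using $\sum_{j \geq y/2}j^{-2} \leq 4/y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
Work on the event of Lemma \ref{lem2}. Let $t$ satisfy (\ref{path}) and write $N=N(t)$. Since $\kappa \geq 2$ we have $\Delta_\kappa(2N) \leq 2\Delta_\kappa(N)$. Hence
$$2L_2(t) \geq N-\Delta_\kappa(N)-2\Delta_\kappa(2N) \geq y.$$
So $t$ is feasible in Step 2, and the maximizer $\hat t$ satisfies $N(\hat t) \geq L_2(\hat t) \geq y/2$.

We claim that $N_1(\hat t) \geq L_2(\hat t)$. This is clear if $N_1(\hat t) \geq N_2(\hat t)$. Otherwise $N(\hat t) \leq 2N_2(\hat t)$, and the claim follows from Lemma \ref{lem2} applied to the template of $\hat t$.

Therefore $A_1(\hat t) \leq \alpha N_1(\hat t)$, so the weights satisfy $\alpha N_1(\hat t)w_i \geq \hat t_i$ on $I_1$. This gives $R_1 \geq N_1(\hat t) \geq y/2$. Likewise $R_2 \geq y/2$, and so $R \geq y$.
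\end{proof}

\section{Two general bounds on the loss}

\subsection{Upper bound}

For a threshold vector $t=\sum_b a_bw^b$, let $\mu_b$ be the sum of $F_i(t_i)$ over the $b$th block, and let $\nu^2=\sum_b \mu_b^2\|w^b\|_2^2$.

\begin{lem} \label{lem3}
Let the p-values be independent with concave distribution functions $F_i$. Let $\eta \leq \frac1{50}$ and $S' \geq 1$. Suppose that a threshold vector $t$ of a template satisfies
$$F(t) \geq S', \qquad \|t\| \leq (1-25\eta)\alpha S', \qquad \kappa+\log S' \leq \eta^2S'.$$
If the template is not uniform, suppose also that
\begin{equation} \label{bal}
\nu^2(d+\log \eta^{-1}) \leq \eta^2F(t)^2.
\end{equation}
Then the TCW procedure satisfies $P(R \geq (1-25\eta)S') \geq 1-2\eta$.
\end{lem}

\begin{proof}
Note that $\eta^2S' \geq 2$, so $\log\eta^{-1} \leq \log S'$. For a uniform template $\nu^2 \leq F(t)$, because $\mu_b$ is at most the size of its block. Hence (\ref{bal}) holds in all cases.

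Let $Z_b=|\sum_i \sigma_iw_i^b|$ and $t'=\sum_b a_bw^b/(1+Z_b)$. Then $A_l(t') \leq \|t\|/2$ for $l=1,2$. By concavity $F(t') \geq F(t)-\sum_b\mu_bZ_b$. The last sum has mean at most $\nu\sqrt d$. Changing a sign $\sigma_i$ in block $b$ changes it by at most $2\mu_bw_i^b$. By McDiarmid's inequality and (\ref{bal}), with probability at least $1-\eta$,
$$\sum_b\mu_bZ_b \leq \nu \big( \sqrt d+\sqrt{2\log\eta^{-1}} \, \big) \leq 2\eta F(t).$$
Given such coins, Chernoff's inequality shows that $N(t') \geq (1-2\eta)F(t') \geq (1-4\eta)S'$, except with probability $e^{-2\eta^2F(t')} \leq 1/S'$.

The ratio $\Delta_\kappa(j)/j$ is decreasing, and it is at most $4\eta$ for $j \geq S'/2$. So $t'$ satisfies (\ref{path}) with $y=(1-25\eta)S' \geq S'/2$. By Theorem \ref{thm2}(b), the total failure probability is at most $\eta+17/S' \leq 2\eta$.
\end{proof}

\subsection{Lower bound}

The next two lemmas hold for any relation $\succeq$. For sample sizes, $i \succeq j$ means $K_i \geq K_j$.

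\begin{lem} \label{lem4}
Consider a prior on finitely many ordered models. Suppose that each $F_i$ has a non-random atom $a_i$ at $0$ and a density $f_i$ on $(0,1]$. Let $\bar f_i(t)=E[f_i(t) \mid p_j, j \neq i]$. For any valid procedure and any $\lambda,y>0$,
$$E\min(R,y) \leq \lambda\alpha y+\|a\|+\sum_i E\int_0^1(\bar f_i(t)-\lambda)_+dt.$$
\end{lem}

\begin{proof}
Given all the p-values, the $i$th null is true with probability $(1-\epsilon)\xi_i$. Here $\xi_i=1/\bar f_i(p_i)$ if $p_i>0$, and $\xi_i=0$ if $p_i=0$. Let $\bar\xi$ be the average of $\xi_i$ over the rejected hypotheses, with $\bar\xi=0$ if $R=0$. Validity gives $E\bar\xi \leq \alpha$.

Let $W=\sum_i(1-\lambda\xi_i)_+$, so that $\lambda\bar\xi R \geq R-W$. If $\min(R,y)>W$, then
$$\lambda\bar\xi \geq 1-\frac{W}{\min(R,y)} \geq \frac{\min(R,y)-W}{y}.$$
The outer inequality is trivial otherwise. Hence $E\min(R,y) \leq \lambda\alpha y+EW$. Finally $E(1-\lambda\xi_i)_+=a_i+E\int_0^1(\bar f_i(t)-\lambda)_+dt$.
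\end{proof}

\begin{lem} \label{lem5}
Let $0<x \leq 1$ and $s \geq 1$. Let $a$ be monotone, with $0 \leq a_i \leq \epsilon/4$ and $\|a\| \leq 2s$. Let ${\cal W}$ be a set of probability vectors at mutual distances at least $\rho$. Suppose that for each $u \in {\cal W}$, $a+xsu$ is monotone and $su_i \leq \epsilon/8$ for all $i$. If $\log\#{\cal W} \geq 8x^2s+2$, then $\Loss(s) \geq x\rho/48$.
\end{lem}

\begin{proof}
Suppose that a valid procedure satisfies (\ref{loss}). Since $\rho \leq 2$ we may assume $\delta \leq \frac14$. Let
$$y=\|a\|+(1+x)s \leq 4s, \qquad \lambda=\frac{s}{(1-\delta)\alpha y} \geq 1, \qquad \tau=\frac{\epsilon}{8\lambda}.$$
For $u \in {\cal W}$ define
$$F_i(t)=\lambda t+\min(a_i+x\lambda t, \ a_i+xsu_i), \quad 0 \leq t \leq \tau,$$
and let $F_i$ be linear on $[\tau,1]$. Since $\tau \leq F_i(\tau) \leq \epsilon/2$, the last slope lies in $[1-\epsilon,1]$. So $F_i$ is concave and of the form $(1-\epsilon)t+\epsilon G_i(t)$. A minimum of monotone vectors is monotone, so the model is ordered.

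The thresholds $t_i=su_i/\lambda$ have $F(t)=y$ and $\|t\|=(1-\delta)\alpha y$. Hence $S((1-\delta)\alpha) \geq y \geq s$, and (\ref{loss}) gives
\begin{equation} \label{eff}
E\min(R,y) \geq (1-\delta)y.
\end{equation}

Let $u$ be uniform on ${\cal W}$. Let $\omega_i(z)=P(u_i>z \mid p_j, j \neq i)$, and let $\hat u_i$ be a median of this conditional distribution. Then $\bar f_i(t)=\lambda[1+x\omega_i(\lambda t/s)]$ on $(0,\tau)$, and $\bar f_i \leq 1$ on $(\tau,1)$. Since $(\omega-\frac12)_+=\frac12\omega-\frac12\min(\omega,1-\omega)$,
\begin{eqnarray*}
\sum_iE\int_0^1[\bar f_i(t)-\lambda(1+\tfrac x2)]_+dt & = & xs\sum_iE\int_0^\infty(\omega_i(z)-\tfrac12)_+dz \\
& = & \tfrac{xs}{2}(1-E\|u-\hat u\|).
\end{eqnarray*}
By Lemma \ref{lem4} with $\lambda(1+\frac x2)$ in place of $\lambda$,
\begin{equation} \label{up}
E\min(R,y) \leq \tfrac{(1+x/2)s}{1-\delta}+\|a\|+\tfrac{xs}{2}(1-E\|u-\hat u\|) \leq y+2\delta s-\tfrac{xs}{2}E\|u-\hat u\|.
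\end{equation}

It remains to bound $E\|u-\hat u\|$ from below. Let $u,u' \in {\cal W}$ and $z_i=s|u_i-u_i'| \leq \frac18$. The $\chi^2$ divergence between the two laws of $p_i$ receives at most $x^2z_i$ from $(0,\tau]$, and at most $2x^2z_i^2$ from $(\tau,1]$. So the Kullback--Leibler divergence between the two models is at most $2x^2\sum_iz_i \leq 4x^2s$. By Lemma \ref{lem1}(b), the point of ${\cal W}$ nearest to $\hat u$ differs from $u$ with probability at least $\frac12$. Hence $E\|u-\hat u\| \geq \rho/4$.

By (\ref{eff}) and (\ref{up}), $xs\rho/8 \leq \delta y+2\delta s \leq 6\delta s$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

\subsection{Upper bound} \label{shift}

We may assume $\delta<\frac1{300}$. Fix an ordered model with $S=S((1-300\delta)\alpha) \geq s$, attained at $t^*$. Write $D=D(\delta,\epsilon^{-1})$. Since $(D+1+\log s)/s$ is decreasing in $s$,
\begin{equation} \label{DS}
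D+1+\log S \leq S\delta^2.
\end{equation}
Let $q$ be the power of two in $[\delta^{-1},2\delta^{-1})$, and let $z=1+q^{-1}$. Consider the template in which the blocks with $c_b \leq q/\epsilon$ are merged.

For $0<x \leq n$ write $t^*(x)=t^*_{\lceil x\rceil}$ and $F_x=F_{\lceil x\rceil}$. For $x>n$ let $t^*(x)=0$ and $F_x=0$. On each block of the template, viewed as a real interval, let $t_i$ be the average of $t^*(zx)$ over $x$ in the block. Then $\|t\|=\|t^*\|/z$.

Let $i$ and $x$ lie in the same block $(c_{b-1},c_b]$ with $c_b>q/\epsilon$. If $zx \leq n$, then the rank of $\lceil zx\rceil$ exceeds $zc_{b-1}$, so it is at least $c_b \geq r_i$. Hence $F_i \geq F_{zx}$ by (A2), and this is trivial if $zx>n$. On the merged block, which has at most $q/\epsilon$ members, we use $F_i \geq F_{zx}-\epsilon$. By Jensen's inequality and (\ref{DS}),
$$F(t) \geq \int_0^nF_{zx}(t^*(zx))dx-q=S/z-q \geq (1-3\delta)S.$$

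All but three blocks of the template satisfy $c_{b-1}>q/\epsilon$ and $c_b>zc_{b-1}$. Summing over the sample sizes in such a block,
$$\sum_k\frac{n_k^*}{n_k/q+\epsilon^{-1}} \geq \frac{q(c_b-c_{b-1})}{2c_b} \geq \frac14.$$
So $d \leq 3+4D(q^{-1},\epsilon^{-1}) \leq 3+8D$. By (\ref{DS}),
$$\kappa+\log S \leq 7+16D+2\log S \leq 16S\delta^2.$$
Lemma \ref{lem3} now applies with $S'=(1-3\delta)S$ and $\eta=6\delta$. It gives
$$E\min(R/S,1) \geq (1-12\delta)(1-150\delta)(1-3\delta) \geq 1-300\delta.$$
This proves Theorem \ref{thm3}(a). \qed

\subsection{Lower bound} \label{low}

Let $m=\epsilon^{-1}\delta^{-2}$, $c_0=0$ and $z_b=\delta c_b+m$. Let $c_b$ be the smallest rank that is at least $c_{b-1}+z_{b-1}$, for as long as there is one. This defines $J$ blocks $(c_{b-1},c_b]$ of sizes $\ell_b$, and
\begin{equation} \label{grow}
\ell_b \geq z_{b-1}, \qquad z_b \geq (1+\delta)z_{b-1}.
\end{equation}
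The last sample size of a block contributes at most 1 to $D(\delta,m)$. The other sample sizes of the block cover fewer than $z_{b-1}$ hypotheses, so together they contribute at most 1. So do those beyond $c_J$. Hence $D(\delta,m) \leq 2J+1$, and $g:=\lfloor J/2\rfloor \geq 200(1+s\delta^2)$.

Group the first $2g$ blocks into $g$ pairs. Consider the vectors $u$ that choose one block from each pair and spread mass $1/g$ evenly on it. By Lemma \ref{lem1}(c), there is a set ${\cal W}$ of at least $2^{g/8}$ such vectors at mutual distances at least $\frac14$. Let $\mu=1/(200\delta^2)$ and $s'=g\mu \geq s$. Then
$$s'u_i \leq \mu/m=\epsilon/200, \qquad \log\#{\cal W} \geq g/25+2=8\delta^2s'+2.$$

Let $a_i=\sum_{b<b' \leq 2g}\delta\mu/\ell_{b'}$ on the $b$th block, and let $a_i=0$ for $i>c_{2g}$. Both $a$ and $a+\delta s'u$ are monotone. By (\ref{grow}), $a_i \leq \mu/m$ and
$$\|a\|=\delta\mu\sum_{b \leq 2g}c_{b-1}/\ell_b \leq 2s'.$$
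By Lemma \ref{lem5} with $x=\delta$, we conclude that $\Loss(s) \geq \Loss(s') \geq \delta/192$. \qed

\section{Proof of Theorem \ref{thm4}}

\subsection{Matching the oracle}

We have $D(\delta,\epsilon^{-1}) \leq \Lambda/\delta$. So if $s/\Lambda \rightarrow \infty$, Theorem \ref{thm3}(a) applies to every fixed $\delta$ for $n$ large.

Conversely suppose that $s \leq M\Lambda$ along a subsequence. Fix $\delta \leq 1$ with $M\delta^2 \leq \frac1{2000}$, and let $m=\epsilon^{-1}\delta^{-2}$. Since $r_i \geq i$,
$$\Lambda-D(1,m) \leq \sum_{i \geq 1} \Big( \frac1{i+\epsilon^{-1}}-\frac1{i+m} \Big) \leq 2\log\delta^{-1}.$$
As $D(\delta,m) \geq D(1,m)$, Theorem \ref{thm3}(b) applies for large $n$ in the subsequence. So $\Loss(s)$ does not tend to 0. This proves Theorem \ref{thm4}(a). \qed

\subsection{Asymptotically powerless}

Fix $0<\gamma<1$. Let $\mu=\gamma/2$, $Q=2/\gamma$, $M=\lceil 1/(\gamma^2\alpha')\rceil$ and $g=\lceil s/\mu\rceil$. Let $m_0=\epsilon^{-1}$, and let $m_j$ be the smallest rank that is at least $Qm_{j-1}$. The ranks below $Qm_0$ contribute at most $Q$ to $\Lambda$, and so do the ranks in each $[m_j,Qm_j)$. Since $\Lambda/s \rightarrow \infty$, the scales $m_1,\ldots,m_{gM}$ exist for $n$ large.

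Divide these scales into $g$ groups of size $M$. In each group activate one scale, uniformly and independently. Let $\tau_j=\alpha'\mu/m_j$. The law $F_i$ gives weight $\mu/m_j$ to Uniform$(0,\tau_j)$ for each active $j$ with $m_j \geq i$. It gives the remaining weight to Uniform$(0,1)$. The former weights sum to at most $2\mu/m_1 \leq \epsilon$, so this is an ordered model.

Let $t_i$ be the largest $\tau_j$ over the active $j$ with $m_j \geq i$, or 0 if there is none. Then $\|t\| \leq \alpha'g\mu$ and $F(t) \geq g\mu$. So $S(\alpha') \geq g\mu \geq s$.

Let $B_j=\{1,\ldots,m_j\}\times(0,\tau_j]$, which has measure $\alpha'\mu$. Let $\omega_{ij}$ be the probability that $j$ is active, given the p-values other than $p_i$. Then
$$\bar f_i(t) \leq 1+\frac1{\alpha'}\sum_j\omega_{ij}{\bf 1}_{\{(i,t) \in B_j\}}.$$
A fraction at most $2/Q$ of $B_j$ lies in another rectangle. On the rest of $B_j$, $\bar f_i(t)>1+\gamma$ requires $\omega_{ij}>\gamma\alpha'$.

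Changing the active scale of one group changes the law of the data by at most $2\mu$ in total variation. Since $E\omega_{ij}=1/M$, Markov's inequality gives
$$E(\omega_{ij}{\bf 1}_{\{\omega_{ij}>\gamma\alpha'\}})=\frac1MP(\omega_{ij}>\gamma\alpha' \mid j \mbox{ active}) \leq \frac1M \Big( \frac1{M\gamma\alpha'}+2\mu \Big) \leq \frac{2\gamma}M.$$
Summing over the $gM$ rectangles,
$$\sum_iE\int_0^1(\bar f_i(t)-1-\gamma)_+dt \leq gM\mu \Big( \frac2{QM}+\frac{2\gamma}M \Big)=3\gamma g\mu.$$
By Lemma \ref{lem4} with $y=g\mu$, one of these models has
$$E\min(R/S(\alpha'),1) \leq (1+\gamma)\alpha+3\gamma.$$
Theorem \ref{thm4}(b) follows by letting $\gamma \rightarrow 0$ slowly. \qed

\section{Proof of Theorem \ref{thm5}}

\subsection{Sufficiency}

Fix $\delta \leq \frac1{100}$. Consider an ordered model with $S=S((1-50\delta)\alpha) \geq s$, and let $A=(1-50\delta)\alpha S$. Lemma \ref{lem6} is proved in Section \ref{leg}.

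\begin{lem} \label{lem6}
There are $u^1,u^2,u^3 \in {\cal U}$ such that $w=2\delta^{-2}(u^1-u^2)+\delta u^3$ is non-negative, and
$$\|w\| \leq 1+\delta, \qquad F(Aw) \geq (1-2\delta)S, \qquad F_i(Aw_i) \leq 3Sw_i/\delta \mbox{ for all } i.$$
\end{lem}

Fix a largest $\delta^4$-separated subset of ${\cal U}$. It does not depend on the model. Replace $u^1,u^2,u^3$ by their nearest points in this subset, and let $\tilde w$ be the positive part of the resulting combination. Then $\|\tilde w-w\| \leq 5\delta^2$. By concavity,
$$F_i(A\tilde w_i) \geq F_i(Aw_i)-3S|\tilde w_i-w_i|/\delta.$$
Hence $F(A\tilde w) \geq (1-17\delta)S$ and $\|A\tilde w\| \leq (1+2\delta)A$.

The last two inequalities of Lemma \ref{lem6} give $\|w\| \geq \delta/4$, so $\|\tilde w\| \geq \delta/8$. Also $\tilde w_i \leq 3\delta^{-2}/s$. So the probability vector $\tilde w/\|\tilde w\|$ has squared Euclidean norm at most $24\delta^{-3}/s$.

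As the model varies, at most $e^{3H(\delta^4)}$ such probability vectors arise. Use them as one-block templates, with $\kappa=3H(\delta^4)+2=o(s)$. Then (\ref{kraft}) holds. For $n$ large, uniformly in the model, Lemma \ref{lem3} applies to $t=A\tilde w$ with $S'=(1-17\delta)S$ and $\eta=\delta$. So the loss is at most $50\delta$. We conclude by letting $\delta \rightarrow 0$ slowly. \qed

\subsection{Necessity}

Suppose that $H(\rho) \geq cs$ along a subsequence, for some $\rho,c>0$. Among $e^{H(\rho)}$ points of ${\cal U}$ at mutual distances at least $\rho$, a fraction at least $1/\lceil 2/\rho\rceil$ have norms in a common interval of length $\rho/2$. Map each of these points $u$ to the vector with entries
$$\frac{u_i}{16}+\frac1n \Big( 1-\frac{\|u\|}{16} \Big).$$
The images are monotone probability vectors with entries at most $\epsilon/(8s)$, at mutual distances at least $\rho/32$. For large $n$ in the subsequence, Lemma \ref{lem5} applies with $a=0$ and $x^2=\min(1,c/16)$. So $\Loss(s)$ does not tend to 0. \qed

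\subsection{Proof of Lemma \ref{lem6}} \label{leg}

By (\ref{oracle}), $S$ is the maximum of $F(t)$ over $\|t\| \leq A$. For $\lambda>0$ let
$$v_i(\lambda)=\max_{t \geq 0} \, [F_i(t)-\lambda t],$$
and let $t_i(\lambda)$ be the smallest maximizer. The vector $v(\lambda)$ is non-negative and monotone. The function $t_i$ is non-increasing, and $v_i$ is convex with derivative $-t_i$ almost everywhere. Writing $\lambda'=(1+\delta)\lambda$, the vector
$$\bar t=\frac{v(\lambda)-v(\lambda')}{\delta\lambda}$$
is therefore the average of $t(\cdot)$ over $[\lambda,\lambda']$. It is continuous in $\lambda$ and tends to 0 as $\lambda \rightarrow \infty$. Choose the smallest $\lambda \geq \delta S/A$ for which $\|\bar t\| \leq A$.

By the definition of $v$, $\|v(\lambda')\| \geq S-\lambda'A$. By Jensen's inequality,
$$F(\bar t) \geq \|v(\lambda')\|+\lambda\|\bar t\| \geq S-\lambda'A+\lambda\|\bar t\|.$$
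Either $\lambda A=\delta S$ or $\|\bar t\|=A$. In the latter case $\lambda A \leq F(\bar t) \leq S$. In both cases,
$$\delta S \leq \lambda A \leq S, \qquad F(\bar t) \geq (1-2\delta)S.$$

Since $\|t(\lambda')\| \leq \|\bar t\| \leq A$, we have $\|v(\lambda')\| \leq S$ and $\|v(\lambda)\| \leq S+\delta\lambda A \leq 2S$. We claim that $v(z)/(2S) \in {\cal U}$ for $z=\lambda$ and $z=\lambda'$. If $z \geq 1-\epsilon$, this holds because $v_i(z) \leq \epsilon$. Otherwise $v_i(z)=1-z$ for all $i$, so $v_i(z)/(2S) \leq 1/n \leq \epsilon/s$.

Let $c=\delta S/(\lambda A) \leq 1$ and
$$u^1=\frac{cv(\lambda)}{2S}, \qquad u^2=\frac{cv(\lambda')}{2S}, \qquad u^3=\frac{v(\lambda)}{2S}.$$
Then $w=\bar t/A+\delta u^3$, which gives non-negativity and the first two inequalities. The third follows from
$$F_i(Aw_i) \leq v_i(\lambda)+\lambda Aw_i \leq 2Sw_i/\delta+Sw_i.$$
This proves Lemma \ref{lem6}. \qed

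\section{Proof of Theorem \ref{thm6}}

Here $c$, $c'$ and $C$ denote positive constants that depend only on $h$ and $\gamma$.

\subsection{Upper bound}

For each $q$, cut every coordinate into the blocks of Section 4, with no ties and no merging. The products of these blocks form a uniform template with $d \leq (2+2q\log n)^h$. Let $\kappa=2d+\log q$, so that (\ref{kraft}) holds.

Let $\delta^{h+2}=s^{-1}\log^hn$, and take $q \in [\delta^{-1},2\delta^{-1})$. Define $t$ from the oracle thresholds $t^*$ as in Section \ref{shift}, now with $x \in (0,n^{1/h}]^h$. The comparison $F_i \geq F_{zx}$ follows by arguing in each coordinate. Hence $\|t\| \leq \|t^*\|$ and $F(t) \geq z^{-h}S \geq (1-h\delta)S$. Moreover, for $S \geq s$,
$$\kappa+\log S \leq C(\delta^{-1}\log n)^h \leq C\delta^2S.$$
By Lemma \ref{lem3} with $\eta$ a constant multiple of $\delta$, the loss is at most a constant multiple of $\delta$. \qed

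\subsection{Lower bound}

Let $\delta^{h+2}=cs^{-1}\log^hn$ with $c \leq 1$, and let $m=(\epsilon\delta^2)^{-1/h}$. Cut every coordinate as in Section \ref{low} with this $m$. Since there are no ties, $z_{b-1} \leq \ell_b \leq 2z_{b-1}$, and so $z_b \leq (1+2\delta)z_{b-1}$. Since $\delta n^{1/h}/m \geq n^{\gamma/h}$ for $n$ large, we can keep an even number $J \geq c'\delta^{-1}\log n$ of initial blocks, with $c'$ not depending on $c$.

Group the $J^h$ product blocks into $g=J^h/2$ pairs. Define ${\cal W}$, $\mu$ and $s'=g\mu$ as in Section \ref{low}. Then $s' \geq s$ when $c$ is small. Let $x=2^{-h}\delta$, and let
$$a_i=2^{-h}\mu \Big/ \prod_{l=1}^hz_{b_l-1}$$
on the product block $(b_1,\ldots,b_h)$, with $a_i=0$ elsewhere.

We have $\|a\| \leq 2s'$, and both $a_i$ and $s'u_i$ are at most $\mu/m^h=\epsilon/200$. Also $xs'u_i \leq \delta a_i$, while by (\ref{grow}), $a_i$ falls by a factor of at least $1+\delta$ when any $b_l$ increases. Hence $a$ and $a+xs'u$ are monotone. Since $\log\#{\cal W} \geq 8x^2s'+2$ for $n$ large, Lemma \ref{lem5} gives $\Loss(s) \geq \Loss(s') \geq 2^{-h}\delta/192$. \qed

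\section*{References}

\begin{description}
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\it J. R. Stat. Soc. B} {\bf 57}, 289--300.

\item Biau, G. and Devroye, L. (2003). On the risk of estimates for block decreasing densities. {\it J. Multivariate Anal.} {\bf 86}, 143--165.

\item Birg\'{e}, L. (1987). On the risk of histograms for estimating decreasing densities. {\it Ann. Statist.} {\bf 15}, 1013--1022.

\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. {\it Electron. J. Stat.} {\bf 2}, 963--992.

\item Bourgon, R., Gentleman, R. and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. {\it Proc. Natl. Acad. Sci. USA} {\bf 107}, 9546--9551.

\item Cao, H., Chen, J. and Zhang, X. (2022). Optimal false discovery rate control for large scale multiple testing with auxiliary information. {\it Ann. Statist.} {\bf 50}, 807--857.

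\item Chan, H.P. (2023). Thresholding the higher criticism test statistic for optimality in a heterogeneous setting. arXiv:2311.03763.

\item Donoho, D.L. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. {\it Ann. Statist.} {\bf 50}, 1447--1472.

\item Durand, G. (2019). Adaptive p-value weighting with power optimality. {\it Electron. J. Stat.} {\bf 13}, 3336--3385.

\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. {\it Ann. Statist.} {\bf 50}, 3091--3118.

\item Genovese, C.R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. {\it Biometrika} {\bf 93}, 509--524.

\item Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. {\it J. R. Stat. Soc. B} {\bf 83}, 720--751.

\item Ignatiadis, N., Klaus, B., Zaugg, J.B. and Huber, W. (2016). Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. {\it Nat. Methods} {\bf 13}, 577--580.

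\item Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. {\it J. R. Stat. Soc. B} {\bf 80}, 649--679.

\item Li, A. and Barber, R.F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. {\it J. R. Stat. Soc. B} {\bf 81}, 45--74.

\item Love, M.I., Huber, W. and Anders, S. (2014). Moderated estimation of fold change and dispersion for RNA-seq data with DESeq2. {\it Genome Biol.} {\bf 15}, 550.

\item Roquain, E. and van de Wiel, M.A. (2009). Optimal weighting for false discovery rate control. {\it Electron. J. Stat.} {\bf 3}, 678--711.

\item Sun, W. and Cai, T.T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. {\it J. Amer. Statist. Assoc.} {\bf 102}, 901--912.

\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.
\end{description}

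\end{document}
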